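\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cx}{\mathcal{X}}
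\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator*{\argmin}{argmin}

\title{SGD on Deep Residual Networks Learns\\ Omnipredictors and Monotone Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a distribution-free, polynomial time guarantee for end-to-end stochastic gradient descent (SGD) that no kernel method can match. We put a deep residual head on a randomly initialized network, and train all the weights together on the squared loss, with weight decay and a penalty on expansive weights. On every distribution, most iterates cannot be improved by monotone corrections built from the network's \emph{own output} and from the conjugate kernel class of \citet{daniely2017}.

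It follows that SGD returns an omnipredictor: one run competes with the conjugate kernel class under all matching losses at once. It also follows that SGD learns, from noisy labels, any unknown monotone Lipschitz function of a member of that class, and more generally any monotone equilibrium model over it. For standard residual blocks with ordinary weight decay, we show that SGD becomes multicalibrated unless its gradients explode. The proofs rest on an approximate conservation of energy across the layers.
\end{abstract}

\section{Introduction}

\citet{daniely2017} showed that SGD on a wide, randomly initialized network competes with every function of bounded norm in the network's conjugate kernel space. That guarantee has three attractive features. It concerns the training of all layers together, it holds for every distribution, and its bounds are polynomial. Its benchmark, however, is a linear class, and the same is true of the later analyses of lazy training \citep{jacot2018,chizat2019}. Linear classes of polynomial size cannot even approximate all single ReLU neurons \citep{yehudai2019}.

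In this paper we keep the three features and move to a non-linear benchmark. The argument of \citep{daniely2017} says that the error of the trained predictor $h$ has little correlation with kernel functions of the input $\x$. We show that, with enough depth, the error can also be tested against functions of $h(\x)$ itself. Concretely, we replace the prediction layer by a stack of residual blocks whose outer weights start at zero. We prove that after polynomially many steps, on any distribution,
\begin{equation}\label{eq:intro}
\E\inner{h(\x)-\y,\;Gh(\x)+\varphi(h(\x))-f(\x)}\le\epsilon .
\end{equation}
This holds simultaneously for all $f$ in the conjugate kernel space, all matrices $G$ with $G+G^\top\succeq0$, and all coordinatewise non-decreasing maps $\varphi$, subject to polynomial bounds on their size. The test functions in \eqref{eq:intro} depend on the outcome of training, and this has several consequences.
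\begin{itemize}
\item SGD returns an \emph{omnipredictor}. It is run once, on the squared loss. Yet for the matching loss of any monotone link, a fixed post-processing of its output competes with the best conjugate kernel function for that loss.
\item SGD learns $\E[y|\x]=u(f(\x))$ in polynomial time, where $f$ is in the conjugate kernel class and $u$ is an \emph{unknown} monotone Lipschitz function. Nothing is assumed about the distribution of $\x$.
\item SGD learns in polynomial time every vector valued model $\E[\y|\x]=q(\x)$ that is defined by a strongly monotone fixed point equation $q=u(Wq+f(\x))$, with $u$, $W$ and $f$ all unknown. Examples are solution maps of regularized quadratic programs, and networks of polynomial depth with non-expansive layers whose neurons are observed through noise. Kernel methods need exponential dimension or norm for this class.
\end{itemize}
These results are unconditional, but they use a particular residual block, and a data-independent penalty that keeps the gradients from exploding. Our second theorem shows that the underlying mechanism needs neither. For standard blocks with Gaussian initialization and ordinary weight decay, SGD is multicalibrated with respect to the conjugate kernel of its own final representation. The time this takes is polynomial in the usual parameters and in the largest Jacobian met during training.

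\subsection{Related work}

\paragraph{Guarantees beyond kernels.} Most such guarantees rely on the input distribution, e.g.\ \citep{danielymalach2020,bietti2022}. Among the distribution-free ones, \citet{frei2020} train a single neuron whose activation is known. \citet{allenzhu2019} learn targets with a small compositional term, up to an error that depends on the size of that term. \citet{abbe2020} show that SGD can emulate any efficient algorithm, provided that the algorithm is encoded in the architecture and the initial weights. Following a question of \citet{feldman2026}, \citet{barzilai2026} and \citet{chen2026} recently separated distribution-free gradient training from fixed features. The former uses a two-stage procedure. The latter uses ordinary SGD, for a specially constructed class and with a quasi-polynomial budget. Our algorithm is regularized, so we do not address the exact formulation of \citep{feldman2026}. On the other hand, our guarantee is polynomial, allows arbitrary labels, and covers classes of independent interest.

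\paragraph{Calibration and omniprediction.} Multicalibration is due to \citet{hebert2018} and omnipredictors to \citet{gopalan2022}. For scalar outputs, the passage from inequalities like \eqref{eq:intro} to omniprediction and to unknown links is known \citep{gopalan2023,gollakota2023,hu2025}. It goes back to the Isotron and its descendants \citep{kalai2009,kakade2011,goel2019}, and the one-sided form that we use is essentially the omnigap of \citet{hu2025}. All of these works use dedicated algorithms.

Closest to our question are two papers on why ordinary training might give such properties. \citet{blasiok2023} relate calibration to optimality under post-processing, and suggest that trained deep networks are nearly optimal in this sense because post-processing amounts to adding a few layers. \citet{blasiok2024} prove multicalibration for \emph{global} minimizers of the loss, for all but a few network sizes. Neither paper analyzes a training algorithm. Apart from emulation, we know of no earlier proof that end-to-end SGD yields an omnipredictor, or learns unknown links, in polynomial time on every distribution.

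\paragraph{Residual networks.} \citet{shamir2018} compares local minima of residual networks with linear predictors, and \citet{huang2018} train the blocks one at a time by boosting. Our first block resembles those of unrolled optimization \citep{gregor2010}, with learned activations as in \citep{chenpock2017}. The penalty follows the stability conditions of \citet{haber2017}, and the equilibrium models are those of \citet{winston2020}, with an input term from the kernel space. Conservation of the Hamiltonian is classical in optimal control, whose connection to deep learning is developed in \citep{li2018}. \citet{owhadi2023} and \citet{jacot2024} use it to describe minimizers of regularized residual networks. We borrow this idea. Our contribution is a version for approximate stationary points of finite networks, with polynomial errors, and its use to obtain a learning guarantee.

\subsection{Discussion and future directions}

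It is proposed in \citep{daniely2017} to study SGD through linear model classes, since few other classes are known to be tractable. Our results suggest a second route. We never show that SGD approaches a global minimum of its objective. We show that its stationary points pass a family of tests, and that a predictor which passes these tests is close to any model in a large non-linear class.

Several questions remain open. Our polynomials have large degree, and the depth is polynomial. We do not know whether weight decay can be replaced by early stopping. Most importantly, Theorem~\ref{thm:standard} is polynomial only when the Jacobians stay polynomial, and without the penalty we can only bound them exponentially. In particular, we do not prove unconditional \emph{two-sided} calibration in polynomial time. Inequality \eqref{eq:intro} excludes over-confidence but permits under-confidence, and this is all that the applications require.

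\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norm of a linear or bilinear map. The symbol $\partial$ denotes differentiation in the variable $\z$. We let $\sig(t)=1/(1+e^{-t})$, and use $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

\paragraph{Supervised learning.} Inputs lie in $\cx=(\sphere^{d-1})^n$, and examples $(\x,\y)$ are drawn from a distribution $\cd$. A loss $\ell(\z,\y)\ge0$, with $\z\in\reals^k$, is \emph{admissible} if it is convex in $\z$, its gradient $\nabla\ell$ in $\z$ is $1$-Lipschitz, and $\ell(0,\y)\le k$. Such a loss satisfies $\|\nabla\ell\|^2\le2\ell$. Examples are the multiclass logistic loss and the \emph{squared loss} $\frac12\|\z-\y\|^2$ with $\y\in[0,1]^k$. A loss may ignore some coordinates of $\z$, which then serve as hidden features. The population loss is $\cl_\cd$, and the average loss on a sample $S$ is $\cl_S$.

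\paragraph{Conjugate kernels \citep{dfs2016,daniely2017}.} A \emph{skeleton} $\cs$ is a directed acyclic graph with $n$ input nodes and one output node. In its $r$-fold realization, each input node becomes $d$ input neurons, each other node becomes $r$ neurons with activation $\sqrt2\max(t,0)$, and each edge becomes a complete bipartite graph. Fix $0\le\beta<1$. The initial weights $w^0$ are independent centered Gaussians. At a node of in-degree $\deg(v)$, their variance is $(1-\beta)/\deg(v)$ for weights from input neurons, $(1-\beta)/(r\deg(v))$ for the other weights, and $\beta$ for biases.

Let $R_w(\x)\in\reals^r$ be the values of the neurons of the output node, divided by $\sqrt r$. The \emph{conjugate kernel} $\kappa_\cs(\x,\x')$ is the limit of $\inner{R_{w^0}(\x),R_{w^0}(\x')}$ as $r\to\infty$. It satisfies $\kappa_\cs(\x,\x)=1$. For a kernel $\kappa$ with Hilbert space $\ch_\kappa$ and for $f\in\ch_\kappa^k$, we put $\|f\|_\kappa^2=\sum_i\|f_i\|_\kappa^2$. For $\kappa=\kappa_\cs$ we write $\ch_\cs$ and $\|f\|_\cs$. Note that $\|f(\x)\|\le\|f\|_\cs$. Let
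\[
\comp(\cs)=\prod_{i=1}^{\depth(\cs)}\max_{\depth(v)=i}(\deg(v)+1),\qquad \size(\cs)=|\cs|+2^{\depth(\cs)}\comp(\cs).
\]
For example, $\size(\cs)=\poly(n)$ for fully connected skeletons of depth $O(\log n)$. We use two known properties of $R_w$.

\begin{fact}[{\citep{dfs2016}; \citep[Sections 4.2 and 4.4]{daniely2017}}]\label{fact:known}
There is $A_\cs\le 2^{O(\depth(\cs))}\sqrt{\comp(\cs)}$ for which the following hold.
\begin{enumerate}
\item If $r\gtrsim d+\log(|\cs|/\delta)$, then with probability at least $1-\delta$, for all $\x$, the map $w\mapsto R_w(\x)$ is bounded by $A_\cs$ and is $A_\cs$-Lipschitz on the unit ball around $w^0$.
\item If $\epsilon\lesssim1/\depth(\cs)$ and $r\gtrsim\depth^2(\cs)\log(|\cs|/\delta)/\epsilon^2$, then for each $\x,\x'$, with probability at least $1-\delta$, $|\inner{R_{w^0}(\x),R_{w^0}(\x')}-\kappa_\cs(\x,\x')|\le\epsilon$.
\end{enumerate}
\end{fact}
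\noindent The first item uses only the spectral norms of the layers and the maximal slope of the activation. It therefore also bounds the derivative that back-propagation uses at a kink.

\paragraph{Residual networks.} A residual network of depth $L$ has \emph{outer weights} $\V=(V_1,\dots,V_L)$, each in a Euclidean space $\cv$, and \emph{inner weights} $\U$. It computes
\begin{equation}\label{eq:net}
\z_0=0,\qquad \z_l=\z_{l-1}+\frac1{\sqrt L}\,\Phi_l(\z_{l-1},\x;\U)\,V_l,\qquad h(\x)=\z_L ,
\end{equation}
where $\Phi_l(\z,\x;\U)$ is a linear map from $\cv$ to $\reals^k$. We call the $\z_l$ \emph{states}. The \emph{Jacobians} of the network are the matrices $J_{i,l}=d\z_l/d\z_i$, for $0\le i\le l\le L$. The outer weights of each block are regularized by
\[
\Omega(V)=\frac\lambda2\|V\|^2+\frac\Lambda2\dist(V,\ck)^2,
\]
where $\ck\subseteq\cv$ is a closed convex cone. We consider two kinds of blocks.

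An \emph{unrolled block} adds an input term, a linear map of the state, and a learned coordinatewise activation. Here $V=(V^{\rm in},V^{\rm bias},V^{\rm lin},V^{\rm act})\in\reals^{k\times r}\times\reals^k\times\reals^{k\times k}\times\reals^{k\times r}$ and
\[
\Phi_l(\z,\x;\U)V=V^{\rm in}R_w(\x)+V^{\rm bias}-V^{\rm lin}\z-\Big(\frac1{\sqrt r}\sum_{j=1}^rV^{\rm act}_{ij}\sig(\gamma_{lij}z_i+\theta_{lij})\Big)_{i=1}^k .
\]
The inner weights are $\U=(w,\gamma,\theta)$. Initially $w=w^0$, $\gamma_{lij}=\Gamma$ and $\theta_{lij}=-\Gamma t_j$, where $t_j=-1+3j/r$ and $\Gamma$ is a parameter. The cone $\ck$ consists of the $V$ for which $V^{\rm act}$ is entrywise non-negative and the symmetric part of $V^{\rm lin}$ is positive semi-definite. So the second term of $\Omega$ is an additional weight decay on the negative entries of $V^{\rm act}$ and on the negative eigenvalues of that symmetric part.

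A \emph{standard block} is a network with one hidden layer. Here $n=1$, $V\in\reals^{k\times r}$, and
\[
\Phi_l(\z,\x;\U)V=\frac1{\sqrt r}V\sigma(U_l\xi),\qquad \xi=(\z,\x,1).
\]
The activation $\sigma$ is twice continuously differentiable, with $|\sigma|,|\sigma'|,|\sigma''|\le C$ for some $C\ge1$. Initially all entries of $U_1,\dots,U_L$ are independent standard Gaussians. We take $\ck=\cv$ and $\Lambda=0$, so $\Omega$ is ordinary weight decay. The conjugate kernel of the block is $\kappa_\sigma(\xi,\xi')=\E_{u\sim N(0,I)}\,\sigma(\inner{u,\xi})\sigma(\inner{u,\xi'})$, which we regard as a kernel on pairs $(\z,\x)$.

\begin{algorithm}[ht]
\caption{Residual Network Training}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a residual network, regularizer $\Omega$, learning rate $\eta$, batch size $m$, number of steps $T$.
\STATE Set $\V^0=0$ and initialize $\U^0$ as described above.
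\FOR{$t=0,\dots,T-1$}
\STATE Draw a mini-batch $S_t\sim\cd^m$.
\STATE $\V^{t+1}=\V^t-\eta\,\nabla_\V\big[\cl_{S_t}(\V^t,\U^t)+\sum_l\Omega(V^t_l)\big]$
\STATE $\U^{t+1}=\U^t-\frac\eta r\,\nabla_\U\cl_{S_t}(\V^t,\U^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $h_t$ for the function computed with the weights $(\V^t,\U^t)$ of Algorithm~\ref{alg}. The ratio between the two learning rates is the one in \citep{daniely2017}. There all weights have rate $\eta/r$, and dividing the features by $\sqrt r$ turns the rate of the outer weights into $\eta$.

\section{Main results}

Throughout, $M\ge1$ and $\epsilon,\delta\in(0,1)$.

\begin{definition}
An \emph{$M$-monotone field} is a function $F(\z,\x)=G\z+\varphi(\z)-f(\x)$ such that
\begin{itemize}
\item $G+G^\top\succeq0$ and $\|G\|_2\le M$;
\item $\varphi(\z)=(\varphi_1(z_1),\dots,\varphi_k(z_k))$, where each $\varphi_i:\reals\to[-M,M]$ is non-decreasing, $M$-Lipschitz, and constant on each of $(-\infty,-1]$ and $[2,\infty)$;
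\item $f\in\ch_\cs^k$ and $\|f\|_\cs\le M$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
There is $P=\poly(\size(\cs),d,k,M,1/\epsilon,1/\delta)$ such that the following holds for every distribution $\cd$ on $\cx\times[0,1]^k$. Run Algorithm~\ref{alg} with unrolled blocks, the squared loss, and
\begin{itemize}
\item $\Gamma=50kM/\epsilon$, $\lambda=\Gamma^{-2}$ and $\Lambda=4k\Gamma^2$;
\item $L\ge P$ and $r\ge(PL)^3$;
\item $\eta\le P^{-2}$ and $T=\lceil P/\eta\rceil$;
\item any batch size $m$.
\end{itemize}
With probability at least $1-\delta$ over the initialization and the examples, all but $\delta T$ of the steps $t<T$ satisfy
\[
\E_{(\x,\y)\sim\cd}\inner{h_t(\x)-\y,\;F(h_t(\x),\x)}\le\epsilon\quad\text{for every $M$-monotone field $F$.}
\]
\end{theorem}

By convexity, the field $F=\z-f(\x)$ gives $\cl_\cd(h_t)\le\cl_\cd(f)+\epsilon$, which is the guarantee of \citep{daniely2017} for the squared loss. We next turn to standard blocks.

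\begin{theorem}\label{thm:standard}
For every $J\ge1$ there is $P=\poly(J,C,d,k,M,1/\epsilon,1/\delta)$ such that the following holds for every distribution and every admissible loss. Run Algorithm~\ref{alg} with standard blocks and
\begin{itemize}
\item $\lambda=\epsilon^2/(64kM^2)$;
\item $L,r,\eta,T$ and $m$ as in Theorem~\ref{thm:main}.
\end{itemize}
With probability at least $1-\delta$, either some Jacobian has operator norm above $J$ at some input and some step $t\le T$, or all but $\delta T$ of the steps $t<T$ satisfy
\[
\big|\E_{(\x,\y)\sim\cd}\inner{\nabla\ell(h_t(\x),\y),\;F(h_t(\x),\x)}\big|\le\epsilon\quad\text{for every $F\in\ch^k_{\kappa_\sigma}$ with $\|F\|_{\kappa_\sigma}\le M$.}
\]
If $J\ge\exp(64CkM/\epsilon)$, the first alternative can be omitted.
\end{theorem}

For the squared and logistic losses, $\nabla\ell$ is the prediction error, and the conclusion is multicalibration with respect to the kernel ball. For every admissible loss it implies that no function $\x\mapsto h_t(\x)+F(h_t(\x),\x)$ with $\|F\|_{\kappa_\sigma}\le M$ improves on $h_t$ by more than $\epsilon$.

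\subsection{Implications}

We say that SGD \emph{efficiently achieves} a property if the following holds. For a polynomially bounded choice of the parameters in Theorem~\ref{thm:main}, which does not depend on $\cd$, with probability at least $1-\delta$ all but a $\delta$ fraction of the predictors $h=h_t$ have the property.

A \emph{matching loss} is a function $\ell_\psi(s,y)=\psi(s)-ys$, where $\psi$ is convex, non-decreasing and $1$-Lipschitz. There is one for every non-decreasing link $\psi':\reals\to[0,1]$. For instance, the link $\sig$ gives the logistic loss. Define the post-processing
\[
\varphi_\psi(z)=\argmin_{|s|\le M}\Big[\psi(s)-zs+\frac{\epsilon s^2}{2M^2}\Big].
\]

\begin{corollary}[Omniprediction]\label{cor:omni}
Let $k=1$. On every distribution, SGD efficiently achieves
\[
\E\,\ell_\psi(\varphi_\psi(h(\x)),y)\le\min_{\|f\|_\cs\le M}\E\,\ell_\psi(f(\x),y)+\epsilon\quad\text{for all matching losses $\ell_\psi$.}
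\]
\end{corollary}

Our second implication concerns the following class.

\begin{definition}
Let $0<\mu\le1$. An \emph{$(M,\mu)$-equilibrium model} is a function $q:\cx\to[0,1]^k$ with
\[
q(\x)=u\big(Wq(\x)+f(\x)\big)\quad\text{for all }\x .
\]
Here $u$ acts coordinatewise by non-decreasing $1$-Lipschitz functions $u_i:\reals\to[0,1]$, the matrix $W$ satisfies $\|W\|_2\le M$ and $\inner{\z,W\z}\le(1-\mu)\|\z\|^2$ for all $\z$, and $\|f\|_\cs\le M$.
\end{definition}

Each such triple $(u,W,f)$ defines exactly one model. A solution exists by Brouwer's theorem, and the difference $\z$ of two solutions satisfies $\|\z\|^2\le\inner{\z,W\z}$, so it vanishes.

\begin{corollary}[Equilibrium models]\label{cor:eq}
Let $\bar\y(\x)=\E[\y|\x]$. On every distribution, with parameters that are also polynomial in $1/\mu$, SGD efficiently achieves
\[
\E\|h(\x)-q(\x)\|^2\le\epsilon+\frac{16kM^2}{\mu^2}\,\E\|\bar\y(\x)-q(\x)\|\quad\text{for all $(M,\mu)$-equilibrium models $q$.}
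\]
In particular, if $\bar\y$ is such a model then $\E\|h(\x)-\bar\y(\x)\|^2\le\epsilon$.
\end{corollary}

Here are three families of equilibrium models.
\begin{itemize}
\item \emph{Unknown links.} Take $k=1$ and $W=0$, so that $q=u\circ f$.
\item \emph{Convex programs.} Let $q(\x)$ minimize $\frac12\inner{\z,G\z}-\inner{f(\x),\z}+\sum_i\psi_i(z_i)$ over $[0,1]^k$, where $G\succeq\mu I$ and the $\psi_i$ are convex. Take $W=I-G$, and let $u_i$ be the proximal map of $\psi_i$ on $[0,1]$.
\item \emph{Deep networks.} Let $q=(q^1,\dots,q^H)$, where $q^0=0$, $q^j=u^j(W_jq^{j-1}+f_j(\x))$ and $\|W_j\|_2\le1$. Then $\inner{\z,W\z}\le\sum_j\|\z^j\|\|\z^{j-1}\|\le\cos(\frac{\pi}{H+1})\|\z\|^2$. So $\mu\ge2/(H+1)^2$, and the time is polynomial in the depth $H$.
\end{itemize}
In the last example the label refers to all neurons, but it may be very noisy. For instance, $\y$ may vanish outside one uniformly random coordinate $i$, where it is a single bit with mean $q_i(\x)$. Then $\bar\y=q/k$, which is again an equilibrium model.

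Finally, no linear class of polynomial size can replace the network in Corollary~\ref{cor:eq}. This is known already for single neurons \citep{yehudai2019}. We include a short proof in our setting.

\begin{proposition}\label{prop:lower}
Let $\x$ be uniform on $\{\pm1\}^n$, let $\cs$ have one fully connected hidden node, and let $k=n+1$. Let $\mathcal G$ be a linear space of functions of dimension $N$, or the ball of radius $N$ of a kernel with $\kappa(\x,\x)=1$. For a suitable $M=O(n^{3/2})$, if the last coordinate of every $(M,\frac12)$-equilibrium model is within mean squared error $\frac1{64n}$ of a member of $\mathcal G$, then $N\ge2^{\Omega(n)}$.
\end{proposition}

At $\V=0$ the linearization of our network is an affine function of $R_{w^0}(\x)$. So Theorem~\ref{thm:main} cannot be explained by lazy training, even though the inner weights move very little.

\section{Proofs}

\paragraph{Notation.} Let $\alpha=1/\sqrt L$ and $v_l=\|V_l\|$. By Cauchy--Schwarz, $\sum_l\alpha v_l\le\|\V\|$. For an example $(\x,\y)$, let $\p_l=J_{l,L}^\top\nabla\ell(\z_L,\y)$ be the gradient of the loss in the state $\z_l$. The gradient of the loss in $V_l$ is then $\alpha\,\Phi_l(\z_{l-1},\x;\U)^\top\p_l$. The \emph{frozen} network has inner weights $\U^0$. Its objective is
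\[
\Psi(\V)=\cl_\cd(\V,\U^0)+\sum_l\Omega(V_l),\qquad\text{so that}\quad\Psi\ge0\quad\text{and}\quad\Psi(0)\le k .
\]

A network is \emph{$A$-regular} if the following holds for all $l,\x,\z$, all unit $V\in\cv$, and $\U$ in the unit ball around $\U^0$. The function $g=\Phi_l(\z,\x;\U)V$ satisfies
\[
\|g\|\le A(1+\|\z\|),\qquad\|\partial g\|_2\le A,\qquad\|\partial^2g\|_2\le A,
\]
and both $g$ and $\partial g$ are $A(1+\|\z\|)$-Lipschitz in $\U$. Weights $(\V,\U)$ are \emph{$B$-tame} if $\|\V\|\le B$ and, for every input, all states have norm at most $B$ and all Jacobians have operator norm at most $B$. We call $\V$ tame if $(\V,\U^0)$ is $B$-tame.

In Sections~\ref{sec:bound}--\ref{sec:opt} we fix $\U^0$, assume that the network is $A$-regular and that $\lambda\le1$, and fix $B\ge\max(2,A,k,\Lambda,1/\lambda)$. The exponent in $B^{O(1)}$ is always a universal constant. In particular, it does not depend on $L$ or $r$.

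\subsection{Overview}

While the weights are tame, $\Psi$ is smooth with polynomial constants (Section~\ref{sec:bound}), and SGD finds nearly stationary points (Section~\ref{sec:opt}). The quantity that we need to control at such a point is $\E\,\Phi_L(h(\x),\x)^\top\nabla\ell(h(\x),\y)$. Up to the factor $\alpha$, this is the gradient of a new block placed on top of the network.

Stationarity of the last block is not enough. Consider ordinary weight decay. All that the objective tells us is $\sum_lv_l^2\lesssim k/\lambda$, and the last block might carry a constant share of this sum. Ignoring $k$, stationarity then bounds the correlation of the error with the features of the last block by $\sqrt{\lambda L}$. Those features are evaluated at $\z_{L-1}$, which may be at distance $1/\sqrt{\lambda L}$ from the output. No choice of $\lambda$ and $L$ makes both quantities small.

Section~\ref{sec:energy} resolves this. A deep residual network approximates a flow, and a flow can be reparametrized in time without changing its endpoint. Correspondingly, at a stationary point there is an energy that is nearly the same in all the layers. Hence the top of the network carries only a $1/L$ share of the regularizer, and the bound $\sqrt{\lambda L}$ improves to $\sqrt\lambda$.

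It remains to stay tame. For unrolled blocks, the weights in $\ck$ generate non-expansive flows, so the penalty keeps all Jacobians below a constant. The price is that only directions in $\ck$ can be tested, which is why Theorem~\ref{thm:main} is one-sided. Section~\ref{sec:init} shows that these directions suffice.

\subsection{Boundedness of the objective function}\label{sec:bound}

\begin{lemma}\label{lem:bound}
There is $Q=B^{O(1)}$, $Q\ge2$, with the following property. Let $(\V,\U)$ be $B$-tame with $\|\U-\U^0\|\le\frac12$, and let $\zeta=\|\V'-\V\|+\|\U'-\U\|\le1/Q$. Then for every example:
\begin{enumerate}
\item The states, the Jacobians, and the gradient in $\V$ of the regularized loss change by at most $Q\zeta$ when we pass from $(\V,\U)$ to $(\V',\U')$.
\item At $(\V',\U')$, the vectors $\p_l$ and the gradients of the regularized loss in $\V$ and in $\U$ have norm at most $Q$.
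\end{enumerate}
\end{lemma}

\begin{proof}
Fix the example. Let $g_l=\alpha\Phi_l(\cdot,\x;\U)V_l$ and $\Delta_l=\alpha\Phi_l(\cdot,\x;\U')V'_l-g_l$. For $s\in[0,1]$, consider the network whose $l$th block is $\z\mapsto\z+g_l^s(\z)$, where $g_l^s=g_l+s\Delta_l$. By regularity and Cauchy--Schwarz,
\[
\sum_l\sup_{\|\z\|\le B+1}\max(\|\Delta_l\|,\|\partial\Delta_l\|_2)\le\omega:=AB(B+2)\zeta,\qquad\sum_l\sup_\z\|\partial^2g^s_l\|_2\le A(B+1).
\]
Denote derivatives in $s$ by a dot. The chain rule gives
\[
\dot\z_l=\sum_{j\le l}J_{j,l}\,\Delta_j(\z_{j-1}),\qquad
\dot J_{i,l}=\sum_{i<j\le l}J_{j,l}\Big(\partial\Delta_j(\z_{j-1})+\partial^2g^s_j(\z_{j-1})[\dot\z_{j-1}]\Big)J_{i,j-1}.
\]
As long as all states are bounded by $B+1$ and all Jacobians by $2B$, we get
\[
\|\dot\z_l\|\le2B\omega,\qquad\|\dot J_{i,l}\|_2\le4B^2\big(\omega+2AB(B+1)\omega\big).
\]
Both bounds are at most $B^{O(1)}\zeta$, and they are below $1$ when $Q$ is large enough. By continuity they hold on all of $[0,1]$. This proves the claim about states and Jacobians.

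Since $\|\nabla\ell(\z,\y)\|\le\sqrt{2k}+\|\z\|$, the vectors $\p_l$ and $\Phi_l(\z_{l-1},\x;\U)^\top\p_l$ have norm $B^{O(1)}$ and change by $B^{O(1)}\zeta$. The gradient of the loss in $\V$ consists of $L$ vectors of the second kind, each multiplied by $1/\sqrt L$, so it obeys the same bounds. So does the gradient of the regularizer, which is $(\lambda+\Lambda)$-Lipschitz and vanishes at $0$. Lastly, the gradient in $\U$ has norm at most $\sum_l\alpha\|V'_l\|\,A(B+2)\,\|\p_l\|\le B^{O(1)}$.
\end{proof}

\subsection{Conservation of energy}\label{sec:energy}

In this section the network is frozen, and we omit $\x$ and $\U^0$ from the notation. The function $\Omega$ is differentiable, $\lambda$-strongly convex and positively homogeneous of degree $2$. Hence its conjugate $\Omega^*(a)=\sup_V[\inner{a,V}-\Omega(V)]$ is positively homogeneous of degree $2$, and $\nabla\Omega^*$ is the inverse of $\nabla\Omega$ and is $(1/\lambda)$-Lipschitz. In particular,
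\begin{equation}\label{eq:smooth}
\Omega^*(a+e)\le\Omega^*(a)+\inner{\nabla\Omega^*(a),e}+\frac{\|e\|^2}{2\lambda}.
\end{equation}
Euler's identity $\inner{\nabla\Omega(V),V}=2\Omega(V)$ also gives $\Omega^*(\nabla\Omega(V))=\Omega(V)$. Define
\[
a_l=-\E\,\Phi_l(\z_{l-1})^\top\p_{l-1},\qquad b_l=-\E\,\Phi_l(\z_l)^\top\p_l .
\]
We think of $\Omega^*(a_l)$ and $\Omega^*(b_l)$ as the energy just below and just above block $l$. Let
\[
\mis(\V)=\sum_{l<L}|\Omega^*(a_{l+1})-\Omega^*(b_l)| .
\]
If all blocks have the same initial inner weights, then $a_{l+1}=b_l$ and this mismatch is zero.

\begin{lemma}\label{lem:energy}
If $\V$ is tame and $\rho=\|\nabla\Psi(\V)\|\le1$, then
\[
\Omega^*(b_L)\le\sum_l\Omega(V_l)+\mis(\V)+B^{O(1)}\big(\rho+1/\sqrt L\big).
\]
\end{lemma}

\begin{proof}
Let $F_l(\z)=\Phi_l(\z)V_l$. The forward and backward passes are
\begin{equation}\label{eq:passes}
\z_l-\z_{l-1}=\alpha F_l(\z_{l-1}),\qquad\p_{l-1}-\p_l=\alpha\,\partial F_l(\z_{l-1})^\top\p_l .
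\end{equation}
Both differences have norm at most $B^{O(1)}\alpha v_l$. Let $c_l=-\E\,\Phi_l(\z_{l-1})^\top\p_l$. By regularity, for some $Q'=B^{O(1)}$,
\begin{equation}\label{eq:first}
\|a_l-c_l\|\le Q'\alpha v_l,\qquad\|b_l-a_l\|\le Q'\alpha v_l .
\end{equation}
The main point is that the first order part of $b_l-a_l$ is orthogonal to $V_l$. Indeed, by \eqref{eq:passes},
\begin{align*}
\inner{V_l,a_l-b_l}&=\E\big[\inner{\p_l,F_l(\z_l)}-\inner{\p_{l-1},F_l(\z_{l-1})}\big]\\
&=\E\,\big\langle\p_l,\;F_l(\z_l)-F_l(\z_{l-1})-\partial F_l(\z_{l-1})(\z_l-\z_{l-1})\big\rangle .
\end{align*}
This is a second order Taylor remainder, and $\|\partial^2F_l\|_2\le Av_l$. After enlarging $Q'$,
\begin{equation}\label{eq:second}
|\inner{V_l,b_l-a_l}|\le Q'\alpha^2v_l^3 .
\end{equation}

We now use stationarity. The gradient of $\Psi$ in $V_l$ is $\nabla\Omega(V_l)-\alpha c_l$. Put $e_l=\alpha a_l-\nabla\Omega(V_l)$. By \eqref{eq:first},
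\[
\Big(\sum_l\|e_l\|^2\Big)^{1/2}\le\nu:=\rho+Q'\alpha^2B .
\]
By homogeneity $\nabla\Omega^*(\nabla\Omega(V_l)/\alpha)=V_l/\alpha$, so $\|\nabla\Omega^*(a_l)-V_l/\alpha\|\le\|e_l\|/(\alpha\lambda)$. Combining this with \eqref{eq:smooth}, \eqref{eq:first} and \eqref{eq:second},
\[
\Omega^*(b_l)-\Omega^*(a_l)\le Q'\alpha v_l^3+\frac{Q'v_l\|e_l\|}\lambda+\frac{Q'^2\alpha^2v_l^2}{2\lambda}.
\]
The right hand sides are non-negative. As $\sum_lv_l^2\le B^2$, their sum is at most
\[
Z=Q'\alpha B^3+\frac{Q'B\nu}\lambda+\frac{Q'^2\alpha^2B^2}{2\lambda}.
\]
Telescoping from block $l$ to block $L$, we obtain $\Omega^*(b_L)\le\Omega^*(a_l)+Z+\mis(\V)$ for every $l$. We average this over $l$. Since $\alpha^2=1/L$, homogeneity and \eqref{eq:smooth} give
\[
\frac1L\sum_l\Omega^*(a_l)=\sum_l\Omega^*\big(\nabla\Omega(V_l)+e_l\big)\le\sum_l\Omega(V_l)+B\nu+\frac{\nu^2}{2\lambda}.
\]
The lemma follows, as $Z+B\nu+\nu^2/(2\lambda)\le B^{O(1)}(\rho+\alpha)$.
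\end{proof}

\subsection{Optimization}\label{sec:opt}

Let $P\ge(B/\delta)^c$ for a sufficiently large universal constant $c$, and let $L,r,\eta,T$ be as in Theorem~\ref{thm:main}. Note that $P\le\eta T\le2P$. Let $\tau$ be the first $t\le T$ for which $\V^t$ is not tame, and let $\tau=\infty$ if there is none.

\begin{lemma}\label{lem:sgd}
With probability at least $1-\delta/2$ over the examples, for all $t\le\min(\tau,T)$,
\[
\|\U^t-\U^0\|\le\frac{2Q}{P^2},\qquad\Psi(\V^t)+\eta\sum_{s<t}\|\nabla\Psi(\V^s)\|^2\le k+1 .
\]
\end{lemma}

\begin{proof}
Let $\zeta=2Q/P^2$, which is at most $1/Q$. If $s<\tau$ and $\|\U^s-\U^0\|\le\zeta$, then Lemma~\ref{lem:bound}, applied at $(\V^s,\U^0)$, shows that step $s$ moves $\U$ by at most $\eta Q/r$. As $T\eta Q/r\le\zeta$, the first claim follows by induction, for every sequence of examples.

Fix $s<\min(\tau,T)$. Let $g_s$ be the gradient in $\V$ of the regularized loss on $S_s$ at $(\V^s,\U^0)$, and let $\hat g_s$ be the gradient at $(\V^s,\U^s)$, which the algorithm uses. Given the past, $g_s$ has mean $\nabla\Psi(\V^s)$. By Lemma~\ref{lem:bound}, the norms of $g_s$, $\hat g_s$ and $\nabla\Psi(\V^s)$ are at most $Q$, and $\|\hat g_s-g_s\|\le Q\zeta$. The step has length at most $\eta Q\le1/Q$, so along it $\|\nabla\Psi(\V)-\nabla\Psi(\V^s)\|\le Q\|\V-\V^s\|$. As in the usual analysis of non-convex SGD \citep{ghadimi2013},
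\[
\Psi(\V^{s+1})\le\Psi(\V^s)-\eta\|\nabla\Psi(\V^s)\|^2+\eta X_s+\eta Q^2\zeta+\tfrac12\eta^2Q^3,
\]
where $X_s=\inner{\nabla\Psi(\V^s),\nabla\Psi(\V^s)-g_s}$. Over $T$ steps, the last two terms add up to at most $5Q^3/P\le\frac12$.

Set $X_s=0$ for $s\ge\tau$. The $X_s$ are martingale differences bounded by $2Q^2$. By Kolmogorov's maximal inequality, the probability that some partial sum of the $\eta X_s$ exceeds $\frac12$ is at most $16T\eta^2Q^4\le32Q^4/P\le\delta/2$. Summing over $s<t$ and using $\Psi(0)\le k$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:core}
Suppose that $\mis(\V)\le1$ for all tame $\V$, that the event of Lemma~\ref{lem:sgd} occurs, and that $\tau=\infty$. Then for all but $\delta T$ of the steps $t<T$, the output $\bar h$ of the frozen network with outer weights $\V^t$, and the vector $\p=\nabla\ell(\bar h(\x),\y)$, satisfy $\sup_\x\|h_t(\x)-\bar h(\x)\|\le1/P$, $\E\|\p\|^2\le4k$, and
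\begin{equation}\label{eq:core}
-\E\,\inner{\p,\;\Phi_L(\bar h(\x),\x;\U^0)V}\le\sqrt{8k\lambda}\,\|V\|\quad\text{for all }V\in\ck .
\end{equation}
\end{corollary}

\begin{proof}
The first bound follows from Lemma~\ref{lem:bound}, as $2Q^2/P^2\le1/P$. The second holds because $\E\|\p\|^2\le2\Psi(\V^t)\le4k$.

The average of $\|\nabla\Psi(\V^t)\|^2$ over $t<T$ is at most $(k+1)/P$. So all but $\delta T$ steps have $\|\nabla\Psi(\V^t)\|^2\le(k+1)/(\delta P)$. At such a step the error term in Lemma~\ref{lem:energy} is at most $1$, since $L\ge P$ and $c$ is large. Therefore $\Omega^*(b_L)\le k+3\le4k$. For $V\in\ck$ and $s>0$, the definition of $\Omega^*$ gives
\[
s\inner{b_L,V}\le\Omega^*(b_L)+\Omega(sV)\le4k+\tfrac12s^2\lambda\|V\|^2 .
\]
Dividing by $s$ and optimizing yields \eqref{eq:core}.
\end{proof}

\subsection{Initial conditions}\label{sec:init}

\subsubsection{Unrolled blocks}

Here $\Gamma,\lambda,\Lambda$ are as in Theorem~\ref{thm:main}. We set $A=A_\cs+2\Gamma^2$ and $B=16kA\Gamma^2$, and write $\hat\kappa(\x,\x')=\inner{R_{w^0}(\x),R_{w^0}(\x')}$.

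\begin{lemma}\label{lem:init}
If $r\ge\poly(\size(\cs),d,\Gamma,1/\delta)$, then with probability at least $1-\delta/2$ over $w^0$, the network is $A$-regular and $\E(\hat\kappa(\x,\x')-\kappa_\cs(\x,\x'))^2\le4\lambda^2$, where $\x,\x'$ are independent inputs from $\cd$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in the first item of Fact~\ref{fact:known}, with failure probability $\delta/4$. The sigmoid and its first two derivatives are bounded by $1$. In the unit ball around $\U^0$ we have $|\gamma_{lij}|\le\Gamma+1$. Also $r^{-1/2}\sum_j|V^{\rm act}_{ij}|$ is at most the norm of row $i$ of $V^{\rm act}$. These bounds give $A$-regularity on $\mathcal E$, term by term.

On $\mathcal E$ we also have $|\hat\kappa-\kappa_\cs|\le A_\cs^2+1$. Apply the second item of Fact~\ref{fact:known} with parameters $\epsilon',\delta'$. The expectation of $1_{\mathcal E}\cdot(\hat\kappa-\kappa_\cs)^2$ over $w^0,\x,\x'$ is at most $\epsilon'^2+\delta'(A_\cs^2+1)^2$, which is at most $\delta\lambda^2$ for suitable inverse polynomial $\epsilon',\delta'$. Markov's inequality finishes the proof.
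\end{proof}

\begin{lemma}\label{lem:tame}
If the network is $A$-regular and $L\ge2k\Gamma^4$, then every $\V$ with $\Psi(\V)\le2k$ is tame.
\end{lemma}

\begin{proof}
Let $d_l=\dist(V_l,\ck)$. The assumption gives $\|\V\|^2\le4k\Gamma^2$ and $\sum_ld_l^2\le\Gamma^{-2}$. In the frozen network, $\|\partial(\Phi_lV)\|_2\le(1+\Gamma/4)\|V\|\le\Gamma\|V\|$ for all $V$. If $V\in\ck$, then $\partial(\Phi_lV)$ equals $-V^{\rm lin}$ minus a non-negative diagonal matrix, so its symmetric part is negative semi-definite. Split $V_l$ into its projection on $\ck$ and a remainder of norm $d_l$. At every $\z$ we obtain
\[
\|I+\alpha\,\partial(\Phi_lV_l)\|_2^2\le1+2\alpha\Gamma d_l+\alpha^2\Gamma^2v_l^2 .
\]
So block $l$ is Lipschitz in $\z$ with constant $K_l=\exp(\alpha\Gamma d_l+\alpha^2\Gamma^2v_l^2/2)\ge1$, and
\[
\prod_lK_l\le\exp\Big(\Gamma\big(\textstyle\sum_ld_l^2\big)^{1/2}+\Gamma^2\|\V\|^2/(2L)\Big)\le e^2 .
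\]
This bounds all the Jacobians. Moreover $\|\z_l\|\le K_l\|\z_{l-1}\|+\alpha Av_l$, so $\|\z_l\|\le e^2A\|\V\|\le B$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $r\ge\Gamma$, and let $G,\varphi$ be as in the definition of an $M$-monotone field. There is $V\in\ck$ with $\|V\|^2\le11kM^2$ such that, for all $\z$ and $\x$,
\[
\|\Phi_L(\z,\x;\U^0)V+G\z+\varphi(\z)\|\le5\sqrt k\,M/\Gamma .
\]
\end{lemma}

\begin{proof}
Take $V^{\rm in}=0$, $V^{\rm bias}_i=-\varphi_i(-1)$, $V^{\rm lin}=G$, and $V^{\rm act}_{ij}=\sqrt r\,(\varphi_i(t_j)-\varphi_i(t_{j-1}))$. The last entries lie in $[0,3M/\sqrt r]$. Hence $V\in\ck$ and $\|V\|^2\le kM^2+kM^2+9kM^2$.

The step function $\bar\varphi_i(z)=\varphi_i(-1)+\sum_j(\varphi_i(t_j)-\varphi_i(t_{j-1}))1[z\ge t_j]$ is within $3M/r$ of $\varphi_i$. Let $X$ be a random variable with distribution function $\sig$. Then coordinate $i$ of $\Phi_LV+G\z$ equals $-\E\,\bar\varphi_i(z_i-X/\Gamma)$. Since $\E|X|\le2$, this is within $3M/r+2M/\Gamma$ of $-\varphi_i(z_i)$.
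\end{proof}

\subsubsection{Standard blocks}

Let $d'=k+d+1$ and $\hat\kappa_l(\xi,\xi')=\frac1r\inner{\sigma(U^0_l\xi),\sigma(U^0_l\xi')}$.

\begin{lemma}\label{lem:init2}
Let $B\ge2$ and $0<\zeta<1$, and suppose that $r\gtrsim L/\delta+C^4\zeta^{-2}d'\log(CBL/(\zeta\delta))$. With probability at least $1-\delta/2$, the network is $7Cd'$-regular, and for all $l$ we have $\|U^0_l\|_2\le3\sqrt r$ and $|\hat\kappa_l(\xi,\xi')-\kappa_\sigma(\xi,\xi')|\le\zeta$ whenever $\|\xi\|,\|\xi'\|\le2B$.
\end{lemma}

\begin{proof}
Fix $l$, and let $u_1,\dots,u_r$ be the rows of $U_l^0$. The bound $\|U_l^0\|_2\le3\sqrt r$ fails with probability at most $2e^{-r/2}$ \citep[Corollary 5.35]{vershynin2010}. By Chebyshev's inequality, the bound $\frac1r\sum_j\|u_j\|^4\le6d'^2$ fails with probability $O(1/r)$.

Suppose that both bounds hold, and let $\|U_l-U_l^0\|\le1$. Then $\|U_l\|_2\le4\sqrt r$, and the mean fourth power of the row norms of $U_l$ is at most $(7d')^2$. For unit $V$ and $g=V\sigma(U_l\xi)/\sqrt r$, we get $\|g\|\le C$, $\|\partial g\|_2\le4C$ and $\|\partial^2g\|_2\le7Cd'$. The Lipschitz constants of $g$ and $\partial g$ in $U_l$ are at most $C\|\xi\|$ and $C(4\|\xi\|+1)$. This gives regularity.

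Both $\hat\kappa_l$ and $\kappa_\sigma$ are then $3C^2$-Lipschitz in each argument. Take a net of the ball of radius $2B$ with mesh $\zeta/(24C^2)$. It has $(O(C^2B/\zeta))^{d'}$ points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/(4L)$ the two kernels are $\zeta/2$-close on all pairs from the net. In that case they are $\zeta$-close on the ball. A union bound over $l$ finishes the proof.
\end{proof}

\subsection{Derivation of the main theorems}

We use the following consequence of the reproducing property. If $(\p,\xi)$ and $(\p',\xi')$ are independent and identically distributed, and $F\in\ch_\kappa^k$, then
\begin{equation}\label{eq:rkhs}
|\E\inner{\p,F(\xi)}|^2\le\|F\|_\kappa^2\cdot\E\,\inner{\p,\p'}\kappa(\xi,\xi').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large enough polynomial $P$, the events of Lemmas~\ref{lem:init} and~\ref{lem:sgd} both occur with probability at least $1-\delta$. If $\tau\le T$ then $\Psi(\V^\tau)\le k+1$, and $\V^\tau$ is tame by Lemma~\ref{lem:tame}. This is a contradiction, so $\tau=\infty$. All blocks have the same initial inner weights, so $\mis=0$.

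Fix a step $t$ as in Corollary~\ref{cor:core} and an $M$-monotone field $F$. Here $\p=\bar h(\x)-\y$. By \eqref{eq:core} and Lemma~\ref{lem:approx},
\[
\E\inner{\p,\;G\bar h(\x)+\varphi(\bar h(\x))}\le\sqrt{8k\lambda}\cdot\sqrt{11k}\,M+2\sqrt k\cdot\frac{5\sqrt k\,M}\Gamma\le\frac{20kM}\Gamma .
\]
The cone $\ck$ places no restriction on $V^{\rm in}$, so \eqref{eq:core} also gives $\|\E\,\p R_{w^0}(\x)^\top\|^2\le8k\lambda$. The left hand side equals $\E\inner{\p,\p'}\hat\kappa(\x,\x')$. By Cauchy--Schwarz and Lemma~\ref{lem:init},
\[
\E\inner{\p,\p'}\kappa_\cs(\x,\x')\le8k\lambda+2\lambda\,\E\|\p\|^2\le16k\lambda .
\]
Hence $|\E\inner{\p,f(\x)}|\le4\sqrt k\,M/\Gamma$ by \eqref{eq:rkhs}. Altogether,
\[
\E\inner{\bar h(\x)-\y,F(\bar h(\x),\x)}\le24kM/\Gamma<\epsilon/2 .
\]
The map $\z\mapsto\inner{\z-\y,F(\z,\x)}$ is $B^{O(1)}$-Lipschitz for $\|\z\|\le B+1$, and $1/\epsilon\le B$. So replacing $\bar h$ by $h_t$ costs at most $B^{O(1)}/P\le\epsilon/2$.
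\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Let $\varrho=2\sqrt{k/\lambda}=16kM/\epsilon$, $A=7Cd'$ and $B=1+\max(A,J,C\varrho,1/\lambda)$. Apply Lemma~\ref{lem:init2} with $\zeta=\lambda/(LQ^2)$. Its condition on $r$ follows from $r\ge(PL)^3$. With probability at least $1-\delta$, its event and that of Lemma~\ref{lem:sgd} both occur.

We first bound the mismatch of a tame $\V$. Let $\xi_l=(\z_l,\x,1)$. Here $\Omega^*(a)=\|a\|^2/(2\lambda)$, and
\[
\|b_l\|^2=\E\inner{\p_l,\p_l'}\hat\kappa_l(\xi_l,\xi_l'),\qquad\|a_{l+1}\|^2=\E\inner{\p_l,\p_l'}\hat\kappa_{l+1}(\xi_l,\xi_l').
\]
These differ by at most $2Q^2\zeta$, so $\mis(\V)\le1$.

For $t\le\min(\tau,T)$ we have $\Psi(\V^t)\le2k$, hence $\|\V^t\|\le\varrho$. So at $(\V^t,\U^t)$ the states have norm at most $C\varrho$, and the Jacobians have operator norm at most
\[
\prod_l(1+4C\alpha v_l)\le e^{4C\varrho}=\exp(64CkM/\epsilon).
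\]
Suppose that $\tau\le T$ and that the Jacobians at $(\V^\tau,\U^\tau)$ are bounded by $J$. Then these weights are $(B-1)$-tame. By Lemma~\ref{lem:bound}, passing to $\U^0$ changes the states and the Jacobians by at most $2Q^2/P^2\le1$. So $\V^\tau$ is tame, which is a contradiction. Thus $\tau=\infty$ unless the first alternative of the theorem occurs, and $\tau=\infty$ in any case if $J\ge e^{4C\varrho}$.

Now let $\tau=\infty$, and fix a step as in Corollary~\ref{cor:core}. As $\ck=\cv$, inequality \eqref{eq:core} says that $\E\inner{\p,\p'}\hat\kappa_L(\xi_L,\xi_L')\le8k\lambda$. With $\kappa_\sigma$ in place of $\hat\kappa_L$, the expectation is at most $8k\lambda+4k\zeta\le16k\lambda$. By \eqref{eq:rkhs},
\[
|\E\inner{\p,F(\bar h(\x),\x)}|\le4M\sqrt{k\lambda}=\epsilon/2 .
\]
The feature map of $\kappa_\sigma$ is bounded by $C$ and is $C$-Lipschitz, so $F$ is bounded by $CM$ and is $CM$-Lipschitz. Replacing $\bar h$ by $h_t$ therefore costs at most $CM(1+2\sqrt k)/P\le\epsilon/2$.
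\end{proof}

\subsection{Derivation of the implications}

\begin{proof}[Proof of Corollary~\ref{cor:omni}]
The function $\varphi_\psi$ is the derivative of the conjugate of an $(\epsilon/M^2)$-strongly convex function on $[-M,M]$. So it is non-decreasing and $(M^2/\epsilon)$-Lipschitz. As the slopes of $\psi$ lie in $[0,1]$, it equals $-M$ for $z\le-1$ and $M$ for $z\ge2$. Thus $\varphi_\psi(z)-f(\x)$ is an $(M^2/\epsilon)$-monotone field whenever $\|f\|_\cs\le M$.

Write $h=h(\x)$, $f=f(\x)$ and $s=\varphi_\psi(h)$. Since $|f|\le M$, the definition of $s$ gives $\psi(s)-hs\le\psi(f)-hf+\epsilon/2$. Hence
\[
\ell_\psi(s,y)-\ell_\psi(f,y)\le(h-y)(s-f)+\epsilon/2 .
\]
Take expectations, and apply Theorem~\ref{thm:main} with norm bound $M^2/\epsilon$ and accuracy $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
Let $N=3M\sqrt k$ and $\nu=\mu\epsilon/(8kN^2)$. Apply Theorem~\ref{thm:main} with norm bound $1/\nu$ and accuracy $\mu\epsilon/4$. Fix a model $q$ with data $(u,W,f)$, and put $s=Wq+f$. The coordinates of $s$ lie in the interval $[-2M\sqrt k,2M\sqrt k]$.

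On this interval $w_i(t)=t-u_i(t)$ is non-decreasing, $1$-Lipschitz and bounded by $N$. The function $\tilde u_i=u_i+\nu w_i$ has slope at least $\nu$ and takes values in $[-1,2]$. Let $\varphi_i=w_i\circ\tilde u_i^{-1}$, extended continuously by constants outside the range of $\tilde u_i$. It is non-decreasing, $(1/\nu)$-Lipschitz and bounded by $N$. With $G=I-W$, the function $F(\z,\x)=G\z+\varphi(\z)-f(\x)$ is a $(1/\nu)$-monotone field.

Let $\tilde q=\tilde u(s)$. Then $|\tilde q_i-q_i|\le\nu N$ and $\varphi(\tilde q)=s-q=f-Gq$. Omitting the argument $\x$,
\[
F(h)=G(h-q)+\varphi(h)-\varphi(\tilde q).
\]
Since $\varphi$ is monotone, $\inner{h-\tilde q,\varphi(h)-\varphi(\tilde q)}\ge0$. Therefore
\[
\inner{h-q,F(h)}\ge\mu\|h-q\|^2+\inner{\tilde q-q,\varphi(h)-\varphi(\tilde q)}\ge\mu\|h-q\|^2-\mu\epsilon/4 .
\]
On the other hand, $\E\inner{h-\bar\y,F(h)}=\E\inner{h-\y,F(h)}\le\mu\epsilon/4$. Using $\|G\|_2\le2M$ and $\|\bar\y-q\|\le\sqrt k$, we also have
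\[
\inner{\bar\y-q,F(h)}\le\|\bar\y-q\|\big(2M\|h-q\|+2N\sqrt k\big)\le\frac\mu2\|h-q\|^2+\Big(\frac{2M^2\sqrt k}\mu+6Mk\Big)\|\bar\y-q\| .
\]
Together these give $\frac\mu2\E\|h-q\|^2\le\frac{\mu\epsilon}2+\frac{8kM^2}\mu\E\|\bar\y-q\|$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\kappa_\cs=\hat\sigma(\beta+(1-\beta)\inner{\x,\x'}/n)$, where $\hat\sigma(\rho)=\frac1\pi+\frac\rho2+\cdots$ is a power series with non-negative coefficients \citep{dfs2016}. So an affine function $b+\inner{w,\x}$ has squared norm at most $\pi b^2+2n\|w\|^2/(1-\beta)$.

For $I\subseteq[n]$, let $\chi_I(\x)=\prod_{i\in I}x_i$ and $n_I(\x)=\sum_{i\in I}(1-x_i)/2$. Let every $u_i$ be the projection onto $[0,1]$, and define
\[
q_j=u_j(n_I-j+1)\quad(1\le j\le n),\qquad q_{n+1}=u_{n+1}\Big(\frac1{2\sqrt n}\sum_{j=1}^n(-1)^{j-1}q_j\Big).
\]
This is an equilibrium model with $\|W\|_2=\frac12$ and $\|f\|_\cs=O(n^{3/2})$. As $q_j=1[n_I\ge j]$, we have $q_{n+1}=(1-\chi_I)/(4\sqrt n)$. By assumption, some $g_I\in\mathcal G$ satisfies $\E(1-4\sqrt n\,g_I-\chi_I)^2\le\frac14$.

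Suppose that $\mathcal G$ is a linear space. The projection of each $\chi_I$ on the span of $\mathcal G$ and $1$ has squared norm at least $\frac34$. The $\chi_I$ form an orthonormal basis, so these squared norms add up to at most $N+1$. Hence $N+1\ge\frac34\,2^n$.

Suppose that $\mathcal G$ is a kernel ball. For $I\ne\emptyset$ we have $|\E\,g_I\chi_I|\ge1/(8\sqrt n)$. By \eqref{eq:rkhs}, $\E\,\chi_I(\x)\chi_I(\x')\kappa(\x,\x')\ge1/(64nN^2)$. These expectations are non-negative for all $I$ and add up to $\E\,\kappa(\x,\x)=1$. Hence $64nN^2\ge2^n-1$.
\end{proof}

\end{document}
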